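# STABLE TENSOR COMPLETION WITH A LEARNED TENSOR $U_1$ NORM AT THE KNOWN-TRANSFORM RATE

Claude

*Autonomous unpublished manuscript*

## 1 RELATED WORKS

Recovery guarantees for data that are sparse after a transform depend on where the transform comes from. We review three cases: it is given, it is learned from complete data, or it is learned together with the missing entries.

For a given incoherent orthogonal transform, $\ell_1$ minimization recovers $s$ nonzero coefficients out of $N$ from $s\,\mathrm{polylog}\,N$ random entries (Rudelson & Vershynin, 2008; Haviv & Regev, 2017). At sampling rate $p$ and noise level $\delta$, the error is $O(\delta/\sqrt p)$. This is the benchmark for methods that learn the transform. Data-dependent transforms are used in t-SVD completion (Song et al., 2020; Kong et al., 2021), but to our knowledge the guarantees there treat the transform as given.

For complete data with random sparse coefficients, Gribonval & Schnass (2010) proved that the true dictionary is a local minimum of the $\ell_1$ objective. Wang et al. (2020) gave conditions under which it is the only sharp local minimum, and Bai et al. (2019) recovered orthogonal dictionaries by subgradient descent. These results do not allow missing entries.

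For incomplete data, Gleichman & Eldar (2011) gave uniqueness conditions under several constraints on the unknown basis. The closest work is the source paper (Anonymous, n.d.). Its model TC-U1 minimizes the $\ell_1$ norm of a core jointly over the tensor and several orthogonal mode transforms. Following the certificate argument of Candès & Plan (2010), its Theorem 2 derives

$$\|\mathcal M-\hat{\mathcal X}\|_F\le \frac1{1-C_1}\sqrt{\frac{1/C_2+p}{p}\,I_1I_2}\;\delta+\delta .\tag{1}$$

For order $h\ge3$, the norm comparison in that proof requires $I_1\cdots I_h$ in place of $I_1I_2$. The theorem also assumes a dual certificate and an injectivity bound *at the transform returned by the program*. That transform depends on the sample, so the usual constructions do not verify these assumptions, and no sample size follows.

We prove a guarantee for the same nonconvex program that assumes nothing about its output. For a random sparse core, $s\,\mathrm{polylog}\,N$ entries determine the tensor and the transforms, provided $s$ exceeds a polynomial in the learned dimensions. For incoherent transforms and noise below an explicit level, the right side of (1) becomes $15\delta/\sqrt p$. Thus TC-U1 meets the known-transform benchmark, up to logarithms in the sample size. The source paper does not assume a random core; Section 7 shows that our sample size is impossible for arbitrary cores.

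## 2 STABLE TC-U1 WITHOUT A CERTIFICATE ASSUMPTION

Let $d\ge1$ modes be learned, with sizes $n_1,\dots,n_d\ge2$. Put $n=\max_k n_k$ and $L=\prod_k n_k$. Let $F$ be the product of the other mode sizes, and let $N=LF$. We unfold tensors into $L\times F$ matrices. The given transforms combine into one real orthogonal $F\times F$ matrix $\Phi$. The norm $\|\cdot\|_1$ is entrywise, and $\|\cdot\|$ is spectral.

Let $\Psi_{\mathbb I}$ keep the entries in $\mathbb I$. For data $Y$ with $\|Y-\Psi_{\mathbb I}(M)\|_F\le\delta$, the program is

$$\min_{X,\;U=U_1\otimes\cdots\otimes U_d,\;U_k^TU_k=I}\|UX\Phi^T\|_1\qquad\text{s.t. }\|\Psi_{\mathbb I}(X)-Y\|_F\le\delta.\tag{2}$$

Program (13) of the source paper is the case $Y=\Psi_{\mathbb I}(M)$.

Let $M=U_0^TZ\Phi$, where $U_0=U_{0,1}\otimes\cdots\otimes U_{0,d}$ has arbitrary orthogonal factors. The core has i.i.d. entries $\omega_a\xi_a$. Here $\omega_a$ is Bernoulli($\theta$), and $\xi_a$ is an independent symmetric variable with $0<|\xi_a|\le K$ and $\mathbb E|\xi_a|=1$. Gaussian values are covered by conditioning and rescaling, with $K=O(\sqrt{\log N})$. Each entry belongs to $\mathbb I$ with probability $p$, independently of everything else. Define

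$$s=\theta N,\qquad m=pN,\qquad \mu=F\max_{j,u}\Phi_{ju}^2,\qquad \mu_0=L\max_{i,i'}(U_0)_{ii'}^2 .$$

**Theorem 1.** *Let $\Lambda=C_0\mu K^4\log^7N$, where $C_0$ is a large constant depending only on $d$. Suppose that*

$$s\ge\Lambda n^2(n^2+L),\qquad m\ge\Lambda s.\tag{3}$$

*With probability at least $1-1/N$, the following hold simultaneously for all $\delta\ge0$, all admissible $Y$, and every minimizer $(\hat X,\hat U)$ of (2).*

*(i) At every noise level,*

$$\|\hat X-M\|_F\le\Big(14+\sqrt{\Lambda Ls/m}\Big)\frac{\delta}{\sqrt p}\le(14+\sqrt L)\frac\delta{\sqrt p}.$$

*(ii) If $\delta^2\le ps/(\Lambda n^3)$, then*

$$\|\hat X-M\|_F\le\Big(14+\sqrt{\Lambda\mu_0s/m}\Big)\frac{\delta}{\sqrt p}.$$

*This is at most $15\delta/\sqrt p$ when $m\ge\Lambda\mu_0s$.*

*(iii) There are signed permutation matrices $\Pi_k$ with $\|\Pi_k\hat U_k-U_{0,k}\|_F\le\sqrt\Lambda\,n\,\delta/\sqrt{ps}$.*

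In particular, recovery is exact when $\delta=0$, whatever the coherence of $U_0$. Since $ps\le\mathbb E\|\Psi_{\mathbb I}(M)\|_F^2\le Kps$, part (ii) allows relative noise of order $n^{-3/2}$, up to logarithms and factors of $\mu$ and $K$.

The proof applies to every feasible pair with objective at most $\|Z\|_1$. We do not claim that a particular algorithm finds such a pair. Nor do we claim that the first condition in (3) is optimal. It is suited to learned modes that are short relative to the whole tensor; for equal side lengths it requires $h>\max(4,d+2)$. Section 6 treats smaller $s$.

## 3 PROOF OF LEMMA 1 AND LEMMA 2

Put

$$\ell=\log N,\qquad \gamma=\frac{c_0}{K\ell^2},\qquad\lambda=\frac{\sqrt s}{\gamma},\qquad t=\kappa n^2\ell .$$

We choose $\kappa$ large, then $c_0$ small, then $C_0$ large, each depending only on $d$. The letter $C$ denotes constants that depend only on $d$, and not on $c_0$ or $C_0$. By (3), $N$ is large and

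$$\theta/p\le\gamma^2,\qquad C\sqrt{\mu L\ell^3/m}\le\gamma/\sqrt t,\qquad s\ge49t,\qquad \theta F\ge\Lambda,\qquad K,\lambda,1/p\le N.\tag{4}$$

We also view $L\times F$ matrices as vectors in $\mathbb R^N$, with one *block* for each column. An $L\times L$ matrix acts on each block, and its matrix norms are those of the $L\times L$ matrix itself. Write $z$ for the vector $Z$, $S$ for its support, and $\sigma=\operatorname{sgn}(z)$. Define

$$Ax=p^{-1/2}\Psi_{\mathbb I}(U_0^Tx\Phi),\qquad \rho(c)=\sqrt\theta\|c\|_2+\|c\|_\infty .$$

For fixed $c$ and any $S_0\subseteq S$ determined by $S$,

$$\mathbb P\big(|\langle c,\sigma_{S_0}\rangle|>C\ell\rho(c)\big)\le N^{-20}.\tag{5}$$

Indeed, Bernstein's inequality gives $\|c_S\|_2^2\le2\theta\|c\|_2^2+C\ell\|c\|_\infty^2$, and Hoeffding's inequality then applies to the signs. We always have $|\langle c,\sigma_{S_0}\rangle|\le N\rho(c)$.

The first lemma is a one-sided form of the standard estimate based on Maurey's method and level sets (see Haviv & Regev, 2017). It does not use (3).

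**Lemma 1.** *Let $H$ be a fixed matrix with $N$ rows, at most $2N^2$ columns, and entries bounded by $\sqrt{\nu/N}$. With probability at least $1-N^{-3}$, every $c$ satisfies*

$$\|Hc\|_2\le7p^{-1/2}\|\Psi_{\mathbb I}(Hc)\|_2+C\sqrt{\nu\ell^3/m}\,\|c\|_1 .$$

*Proof.* Rescale so that the entries of $H$ are bounded by $1$ and $\|c\|_1=1$. Let $u=Hc$, and let $\tau\in[1/N,1]$ be a power of two. Sample signed columns with probabilities $|c_b|$. By Hoeffding's inequality, some average $\bar u$ of $\lceil C\ell/\tau^2\rceil$ signed columns has $\|u-\bar u\|_\infty\le\tau/4$. The set $\mathbb V=\{a:|\bar u_a|\ge3\tau/4\}$ lies between $\{|u_a|\ge\tau\}$ and $\{|u_a|\ge\tau/2\}$.

There are at most $\exp(C\ell^2/\tau^2)$ such sets. Chernoff's bound gives $\mathbb P(|\mathbb V\cap\mathbb I|\le p|\mathbb V|/2)\le e^{-p|\mathbb V|/8}$. Hence, with the stated probability, for all $c$ and $\tau$,

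$$p\,\#\{a:|u_a|\ge\tau\}\le2\,\#\{a\in\mathbb I:|u_a|\ge\tau/2\}+C\ell^2/\tau^2 .$$

Multiplying by $\tau^2$ and summing over $\tau$ gives $\frac p4\|u\|_2^2\le\frac{32}3\|\Psi_{\mathbb I}(u)\|_2^2+C\ell^3$. Since $128/3<49$, the claim follows. $\square$

**Lemma 2.** *With probability at least $1-2N^{-3}$ over $\mathbb I$, the following hold for every orthogonal $L\times L$ matrix $Q$, where $B=AQ$ and $P=I-B^TB$.*

*(i) Every $L\times L$ block $P_{jj'}$ has spectral norm at most $\gamma$.*

*(ii) If $R,R'$ are $L\times L$ matrices of spectral norm at most $2$, every row $c$ of $R'PR$ has $\rho(c)\le10\gamma$.*

*(iii) Every $x$ satisfies*

$$\|x\|_2\le7\|Bx\|_2+C\sqrt{\mu L\ell^3/m}\,\|x\|_1\le\frac\gamma{\sqrt t}\big(\|x\|_1+\lambda\|Bx\|_2\big).$$

*Proof.* (i) The block $P_{jj'}$ is orthogonally similar to the diagonal matrix with entries

$$\sum_u\big(1-p^{-1}1_{(i,u)\in\mathbb I}\big)\Phi_{ju}\Phi_{j'u},\qquad i=1,\dots,L.$$

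These sums do not depend on $Q$. Their variances and their centered summands are bounded by $\mu L/m$. Apply Bernstein's inequality, a union bound and (4).

(ii) Let $v$ be a unit vector in one block. By (i), $\|Bv\|_2^2\in[1-\gamma,1+\gamma]$, and every block of $Pv$ has norm at most $\gamma$. Since $BB^T=p^{-1}\Psi_{\mathbb I}$,

$$\|Pv\|_2^2=1-2\|Bv\|_2^2+p^{-1}\|Bv\|_2^2\le2/p .$$

Thus $\rho(c)\le4\sqrt{2\theta/p}+4\gamma\le10\gamma$.

(iii) Let $V_1$ be the orthogonal $L\times L$ cosine transform, whose entries are bounded by $\sqrt{2/L}$. Apply Lemma 1 to $Hc=V_1^Tc\Phi$, and take $c=V_1U_0^TQx$. Then $\|c\|_1\le\sqrt L\|x\|_1$, which gives the first inequality. The second follows from (4). $\square$

## 4 PROOF OF LEMMAS 3–5 AND THEOREM 2

In this section $\mathbb I$ is fixed and satisfies Lemma 2. Probabilities refer to the core.

Call a product $Q=Q_1\otimes\cdots\otimes Q_d$ of orthogonal matrices *normalized* if each $Q_k$ has a nonnegative diagonal and off-diagonal entries of modulus at most $1/\sqrt2$. In an orthogonal matrix, entries of modulus above $1/\sqrt2$ lie in distinct rows and columns. Signed permutations of the columns of the $Q_k$ therefore normalize any such product.

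For normalized $Q$, split $Q^T=D+W$ and $Q_k^T=D_k+W_k$ into diagonal and off-diagonal parts. Put $w_k=\|W_k\|_F$, and define

$$\mathcal C_z(\Delta)=\|\Delta\|_1+\lambda\|B(\Delta-Wz)\|_2,\qquad g(z)=\min_\Delta\mathcal C_z(\Delta),$$

$$G=\mathbb Eg(z),\qquad \beta^2=\theta\sum_{b=1}^N\|We_b\|_1^2 .$$

A wrong transform shrinks $z$ to $Dz$, which lowers the objective. It must also reproduce the samples of $Wz$, at cost $g(z)$. We show that this cost exceeds the saving, and that little of it can be placed on $S$, where it might cancel against $Dz$.

**Lemma 3.** *For normalized $Q$:*

*(i) $\theta F\|W\|_*\le C\ell G$;*

*(ii) $1.3\,\theta F\|W\|_F^2\le G$;*

*(iii) $\|Q_k-I\|_F\le Cn\ell G/s$ for all $k$, and $K\sqrt t\,\beta\le\gamma G$.*

*Proof.* If $\|B^Ty\|_\infty\le1$ and $\|y\|_2\le\lambda$, then $g(z)\ge\langle y,BWz\rangle$. We use multiples of $y=BR\sigma_{S_0}$, where $R$ is $L\times L$ with $\|R\|\le2$, and $S_0\subseteq S$ is determined by $S$. Independence of the signs gives

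$$\mathbb E\langle y,BWz\rangle=\sum_b\mathbb P(b\in S_0)\langle BRe_b,BWe_b\rangle.\tag{6}$$

Outside an event of probability $N^{-17}$, we have $|S|\le2s$, and the bound in (5) holds for all the $O(N)$ rows used below. Then Lemma 2(ii) gives

$$\|y\|_2^2\le|S|\,\|R^T(I-P)R\sigma_{S_0}\|_\infty\le Cs\ell\le\lambda^2/4 .$$

On the exceptional event we use $g\ge0$. That event contributes at most $N^{-14}\|R\|\|W\|$ to (6).

(i) Take $S_0=S$ and an orthogonal $R$ with $\operatorname{tr}(R^TW)=\|W\|_*$. Then $\|B^Ty\|_\infty\le C\ell$. The right side of (6) is

$$\theta\sum_j\operatorname{tr}\big(R^T(I-P_{jj})W\big)\ge(1-\gamma)\theta F\|W\|_*.$$

Using $y/(C\ell)$ proves (i).

(ii) Take $R=W$, which has spectral norm at most $2$. Call an entry of $W$ heavy if its modulus exceeds $\tau=10\sqrt\gamma$. Every row and column has Euclidean norm at most $1$, and hence at most $\tau^{-2}$ heavy entries. Let $S_0$ consist of those $b\in S$ for which no row has heavy entries both at $b$ and at another element of $S$. Then

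$$\mathbb P(b\in S_0)\ge\theta(1-\theta\tau^{-4})\ge(1-10^{-4})\theta.$$

Each row has at most one heavy entry in $S_0$. Applying (5) to the light part of each row of $W$, and to the rows of $PW$, gives

$$\|B^Ty\|_\infty\le1/\sqrt2+C\ell(\sqrt\theta+\tau+\gamma)\le3/4 .$$

The right side of (6) is at least $(1-10^{-4})(1-\gamma)\theta F\|W\|_F^2$. Using $4y/3$ proves (ii).

(iii) Keep only the entries of $W$ whose row and column indices agree in all modes other than $k$. This passes to diagonal blocks, so it does not increase the nuclear norm. Hence

$$\|W\|_*\ge\|W_k\|_*\prod_{l\ne k}\operatorname{tr}D_l\ge \frac{w_k}{n_k}\|D\|_F^2=\frac{w_k}{n_k}\big(L-\|W\|_F^2\big).$$

Since $w_k\le n_k$, we get $Lw_k/n_k\le\|W\|_*+\|W\|_F^2$. Parts (i) and (ii) now give $w_k\le Cn\ell G/s$. The diagonal of $D_k$ lies in $[0,1]$, so $\|Q_k-I\|_F^2\le2w_k^2$. This proves the first claim.

For $i=(i_1,\dots,i_d)$, we have $\|We_i\|_1\le\prod_k(1+\|W_ke_{i_k}\|_1)-1$. The root mean square of $\|W_ke_{i_k}\|_1$ over $i_k$ is at most $w_k$. Therefore

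$$\beta\le\sqrt s\sum_{\emptyset\ne\mathbb J\subseteq\{1,\dots,d\}}\ \prod_{k\in\mathbb J}w_k .$$

By (ii), $w_k^2/n_k\le\|W\|_F^2/L\le\min(1,G/s)$. Each product with $|\mathbb J|\ge2$ is thus at most $\sqrt L\,G/s$. It follows that $\beta\le C(n\ell+\sqrt L)G/\sqrt s$, and (3) gives the second claim. $\square$

Since $|g(z)-g(z')|\le\|W(z-z')\|_1$ and $\mathbb E\xi_a^2\le K$, the Efron–Stein inequality yields

$$\operatorname{Var}g\le K\beta^2\le\gamma^2G^2,\qquad\mathbb Eg^2\le2G^2.\tag{7}$$

The minimizer of $\mathcal C_z$ depends on $S$ in an uncontrolled way. We replace it by its linear part, a device taken from the Rademacher projection of Maurey & Pisier (1976).

**Lemma 4.** *For normalized $Q$, there is a deterministic $N\times N$ matrix $T$ such that*

$$\mathbb E\,\mathcal C_z(Tz)\le CK\ell G,\qquad\mathbb E\|(Tz)_S\|_1\le CK\ell\gamma G,\qquad\mathbb E\|Tz\|_2^2\le CK\gamma^2G^2/t .$$

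*Proof.* Let $\Delta=\Delta(z)$ be the minimizer of $\mathcal C_z$ of least Euclidean norm, and put $r=B(Wz-\Delta)$. Define

$$T=\theta^{-1}\mathbb E[\Delta\sigma^T],\qquad J=\theta^{-1}\mathbb E[r\sigma^T].$$

Since $\mathbb E[z\sigma^T]=\theta I$, we have $J=B(W-T)$.

STEP 1. EUCLIDEAN BOUNDS. The variables $\sigma_b/\sqrt\theta$ are orthonormal. Bessel's inequality and (7) give

$$\theta\|J\|_F^2\le\mathbb E\|r\|_2^2\le2G^2/\lambda^2,\qquad\theta\|T\|_F^2\le\mathbb E\|\Delta\|_2^2.\tag{8}$$

By Lemma 2(iii) and (4), $\|\Delta\|_2\le7\|BWz\|_2+\gamma g(z)/\sqrt t$. Also $\mathbb E\|BWz\|_2^2\le2K\beta^2\le2\gamma^2G^2/t$. Since $\mathbb E\|Tz\|_2^2\le K\theta\|T\|_F^2$, the third claim follows. In the same way, $\lambda\mathbb E\|Jz\|_2\le\sqrt{2K}\,G$.

STEP 2. THE ROWS OF $T$. Let $T_a$ be row $a$, and put $q_a=\mathbb E|\Delta_a|+G/N$. Then $\sum_aq_a\le2G$. For every deterministic $c$,

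$$\theta|\langle T_a,c\rangle|=\big|\mathbb E[\Delta_a\langle c,\sigma\rangle]\big|\le C\ell\rho(c)\,q_a.\tag{9}$$

Here we used (5). By Cauchy–Schwarz and (7), its exceptional event contributes at most $2N^{-9}\rho(c)G$.

Take $c=\theta^{-1}\mathbb E[\operatorname{sgn}(\langle T_a,z\rangle)z]$. Then $\|c\|_\infty\le1$, and Bessel's inequality gives $\theta\|c\|_2^2\le K$. Thus

$$\mathbb E|\langle T_a,z\rangle|=\theta\langle T_a,c\rangle\le CK\ell q_a.$$

Summing gives $\mathbb E\|Tz\|_1\le CK\ell G$. With Step 1, this proves the first claim.

STEP 3. THE DIAGONAL OF $T$. From $B^TJ=(I-P)(W-T)$ we obtain

$$T=W-PW+PT-B^TJ .$$

The diagonal of $W$ is zero. Lemmas 2(i) and 3(i), together with (8), give

$$\theta\sum_b|(PW)_{bb}|\le\gamma\theta F\|W\|_*\le C\ell\gamma G,$$

$$\theta\sum_b|(B^TJ)_{bb}|\le\theta\sqrt{2N}\|J\|_F\le2\gamma G.$$

Put $c^{(a)}_b=\operatorname{sgn}((PT)_{bb})P_{ba}$. Lemma 2(ii) gives $\rho(c^{(a)})\le10\gamma$. By (9),

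$$\theta\sum_b|(PT)_{bb}|=\sum_a\theta\langle T_a,c^{(a)}\rangle\le C\ell\gamma G .$$

Hence $\theta\sum_b|T_{bb}|\le C\ell\gamma G$.

Finally, $\omega_a$ is independent of $\sum_{b\ne a}T_{ab}z_b$. By Jensen's inequality, the mean modulus of this sum is at most $\mathbb E|\langle T_a,z\rangle|$. Therefore

$$\mathbb E\|(Tz)_S\|_1\le\theta\sum_a|T_{aa}|+\theta\,\mathbb E\|Tz\|_1\le CK\ell\gamma G.\qquad\square$$

To pass from expectations to very small failure probabilities, we use the coupling of Marton (1996); see also Boucheron et al. (2013, Chapter 8). *If $\mathbb P$ is a product law and $\mathbb P(\mathbb B)\ge e^{-t}$, then $z\sim\mathbb P(\cdot\mid\mathbb B)$ and $z'\sim\mathbb P$ can be coupled so that*

$$\mathbb E\|\pi\|_2^2\le2t,\qquad\mathbb E\|\pi'\|_2^2\le2t,\tag{10}$$

*where $\pi_a=\Pr(z_a\ne z'_a\mid z)$ and $\pi'_a=\Pr(z_a\ne z'_a\mid z')$.*

For this two-sided form, couple the coordinates maximally, one after another. Let $u$ be the conditional density of $z_a$ given $z_{<a}$, relative to its law under $\mathbb P$. Given the past and $z'_a$, a mismatch has probability $(1-u(z'_a))_+$. Given the past and $z_a$, it has probability $(1-1/u(z_a))_+$. Conditioning also on later coordinates of the same vector changes neither value. Now (10) follows from Jensen's inequality, the chain rule for relative entropy, and

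$$(1-u)_+^2+u(1-1/u)_+^2\le2(u\log u-u+1).$$

Let $\mathbb G$ be the event that every row $Z_i$ of the core satisfies

$$\|Z_i\|_0\le2\theta F,\qquad\|Z_i\|_1\le1.01\,\theta F,\qquad\|Z_i\Phi\|_\infty\le C\sqrt{K\mu\theta\ell}.\tag{11}$$

Since $\theta F\ge\Lambda$, Bernstein's inequality gives the first two bounds, and Hoeffding's inequality for the signs gives the third. Thus $\mathbb P(\mathbb G)\ge1-N^{-3}$.

**Lemma 5.** *Fix a normalized $Q\ne I$. On $\mathbb G$, except for an event of probability less than $e^{-t}$, every $\Delta$ satisfies*

$$\mathcal C_z(\Delta)\ge0.99\,G,\qquad\|\Delta_S\|_1\le0.01\,\mathcal C_z(\Delta).\tag{12}$$

*Proof.* Let $\mathbb B\subseteq\mathbb G$ be the event on which (12) fails. Suppose that $\mathbb P(\mathbb B)\ge e^{-t}$, and take the coupling (10). Write $S'$ and $\sigma'$ for the support and signs of $z'$. We bound four expectations.

First, $\|We_b\|_1$ depends only on the row containing $b$. So (11) gives $\sum_{b\in S}\|We_b\|_1^2\le2\beta^2$. By Cauchy–Schwarz and Lemma 3(iii),

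$$\mathbb E\|W(z-z')\|_1\le K\,\mathbb E\Big[\sum_{b\in S}\|We_b\|_1\pi_b+\sum_{b\in S'}\|We_b\|_1\pi'_b\Big]\le4K\sqrt t\,\beta\le4\gamma G .$$

Together with (7), this gives

$$\mathbb E|g(z)-G|\le5\gamma G.\tag{13}$$

Next, put $\mathbb T=\{x:\|x\|_1+\lambda\|Bx\|_2\le1\}$ and $f(S)=\sup_{x\in\mathbb T}\|x_S\|_1$. We symmetrize and use the contraction principle $\mathbb E\sup_x\sum_a\epsilon_a|x_a|\le\mathbb E\sup_x\sum_a\epsilon_ax_a$ for independent signs $\epsilon_a$ (Ledoux & Talagrand, 1991, Chapter 4). This gives

$$\mathbb Ef(S')\le\theta+2\,\mathbb E\sup_{x\in\mathbb T}\langle\sigma',x\rangle\le\theta+2\,\mathbb E\|P\sigma'\|_\infty+\frac2\lambda\mathbb E\|B\sigma'\|_2\le C\ell\gamma .$$

The last step uses (5), Lemma 2(ii) and $\mathbb E\|B\sigma'\|_2^2\le2s$. For each $x\in\mathbb T$,

$$\|x_S\|_1\le\mathbb E\big[\|x_{S'}\|_1\mid z\big]+\|\pi\|_2\|x\|_2,$$

and $\|x\|_2\le\gamma/\sqrt t$ by Lemma 2(iii). Hence

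$$\mathbb Ef(S)\le C\ell\gamma.\tag{14}$$

Finally, set $\Delta_0=Tz'+W(z-z')$. Lemma 4 and (10) give

$$\mathbb E\,\mathcal C_z(\Delta_0)\le\mathbb E\,\mathcal C_{z'}(Tz')+4\gamma G\le CK\ell G,\tag{15}$$

$$\mathbb E\|(\Delta_0)_S\|_1\le\mathbb E\|(Tz')_{S'}\|_1+\mathbb E\big[\|\pi'\|_2\|Tz'\|_2\big]+4\gamma G\le CK\ell\gamma G.\tag{16}$$

By Markov's inequality, with positive probability all four variables in (13)–(16) are at most five times their bounds. For such an outcome, $g(z)\ge0.99G$, and every $\Delta$ satisfies

$$\|\Delta_S\|_1\le\|(\Delta_0)_S\|_1+f(S)\big(\mathcal C_z(\Delta)+\mathcal C_z(\Delta_0)\big)\le CK\ell^2\gamma\,\mathcal C_z(\Delta).$$

Since $CK\ell^2\gamma=Cc_0\le0.01$, (12) holds. This contradicts $z\in\mathbb B$. $\square$

**Theorem 2.** *With probability at least $1-2N^{-3}$, the event $\mathbb G$ holds, and for all normalized $Q$ and all $x$,*

$$\|x\|_1+\lambda\|A(Qx-z)\|_2\ge\|z\|_1+\tfrac1{20}\big(\|x-z\|_1+G\big).\tag{17}$$

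*Proof.* We first make Lemma 5 uniform in $Q$, including $Q$ arbitrarily close to $I$. For $Q\ne I$, put $\eta=\max_kw_k>0$. Let $\bar{\mathcal C}_z$ and $\bar G$ be defined with $W/\eta$ in place of $W$. Statement (12) is invariant under this rescaling, and Lemma 3(iii) gives $\bar G=G/\eta\ge2$.

The matrices $Q$ and $W/\eta$ are polynomials in $\eta$ and the entries of $D_k$ and $W_k/\eta$. There are at most $1+dn^2$ of these parameters, each bounded by $N$. On that range the polynomials are $N^C$-Lipschitz. Hence there is a set of at most $e^{Cn^2\ell}$ normalized matrices $Q'\ne I$ with the following property. For each normalized $Q\ne I$, some $Q'$ in the set satisfies

$$|\bar{\mathcal C}_z(\Delta)-\bar{\mathcal C}'_z(\Delta)|\le(1+\|\Delta\|_1)/N\qquad\text{for all }\Delta\text{ and all }\|z\|_\infty\le K .$$

Evaluating at the minimizer for $Q'$ and taking expectations gives $\bar G\le(1+2/N)\bar G'$.

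For large $\kappa$, a union bound gives $\mathbb G$ and (12) for all $Q'$, with the stated probability. On this event $\bar{\mathcal C}'_z\ge1$, so $|\bar{\mathcal C}_z-\bar{\mathcal C}'_z|\le2\bar{\mathcal C}'_z/N$. Consequently, for every normalized $Q\ne I$ and every $\Delta$,

$$\mathcal C_z(\Delta)\ge0.98\,G,\qquad\|\Delta_S\|_1\le0.02\,\mathcal C_z(\Delta).$$

Now take $\Delta=x-Dz$, so that $A(Qx-z)=B(\Delta-Wz)$. By (11) and Lemma 3(ii),

$$\|(I-D)z\|_1\le1.01\,\theta F\sum_i(1-D_{ii}^2)=1.01\,\theta F\|W\|_F^2\le0.8\,\mathcal C_z(\Delta).$$

The left side of (17) is therefore at least

$$\|Dz\|_1-2\|\Delta_S\|_1+\mathcal C_z(\Delta)\ge\|z\|_1+0.16\,\mathcal C_z(\Delta).$$

Also $\|x-z\|_1+G\le(1+0.8+1/0.98)\,\mathcal C_z(\Delta)\le3\,\mathcal C_z(\Delta)$. This proves (17) for $Q\ne I$. For $Q=I$ we have $G=0$, and (17) follows by taking a limit of small rotations. $\square$

## 5 THE PROOF OF THEOREM 1

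*Proof.* Let $V$ be either $U_0$ or the cosine transform $V_1$, and put $\mu_V=\mu_0$ or $2$, respectively. Form a matrix $H_V$ whose $N+L^2$ columns are the vectorizations of

$$V^Te_ie_j^T\Phi\qquad\text{and}\qquad \frac{V^Te_iZ_{i'}\Phi}{C\sqrt{K\ell s/L}}\qquad(i,i'\le L,\ j\le F).$$

On $\mathbb G$, their entries are bounded by $\sqrt{\mu\mu_V/N}$. They do not depend on $\mathbb I$, so Lemma 1 applies conditionally on $Z$. With probability at least $1-1/N$, its conclusion holds for both choices of $V$, together with Lemma 2 and Theorem 2. We work on this event.

Signed permutations of the rows of $\hat U_k$ do not change the objective. We may therefore assume that $Q=U_0\hat U^T$ is normalized. Put $x=\hat U\hat X\Phi^T$ and $\varepsilon=\delta/\sqrt p$. The pair $(M,U_0)$ is feasible, so $\|x\|_1\le\|z\|_1$ and $\|A(Qx-z)\|_2\le2\varepsilon$. By (17),

$$\|x-z\|_1+G\le40\lambda\varepsilon.\tag{18}$$

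Lemma 3(iii) now gives

$$\alpha:=\sum_k\|Q_k-I\|_F\le\frac{Cn\ell G}s\le\frac{Cn\ell\,\varepsilon}{\gamma\sqrt s}\le\frac{\sqrt\Lambda\,n\,\delta}{\sqrt{ps}},$$

which proves (iii).

For (i) and (ii), put $R=VU_0^T$ and write

$$\hat X-M=V^T\big[RQ(x-Z)+R(Q-I)Z\big]\Phi=H_Vc,$$

where

$$\|c\|_1\le\|RQ(x-Z)\|_1+C\sqrt{K\ell s/L}\;\|R(Q-I)\|_1 .$$

Suppose that a number $\Theta$ bounds the $\ell_1$ norm of every column of $RQ$, and that $\|R(Q-I)\|_1\le\Theta L\alpha$. Then $\alpha\le Cn\ell G/s$ and (3) give

$$\|c\|_1\le\Theta\Big(\|x-z\|_1+C\sqrt{K\ell^3Ln^2/s}\;G\Big)\le\Theta\big(\|x-z\|_1+G\big).$$

Lemma 1 and (18) then yield

$$\|\hat X-M\|_F\le14\varepsilon+\frac{C\Theta}{\gamma}\sqrt{\frac{\mu\mu_V\ell^3s}m}\;\varepsilon.\tag{19}$$

(i) Take $V=V_1$. The matrix $RQ$ is orthogonal, and $\|R(Q-I)\|_1\le L^{3/2}\|Q-I\|\le L^{3/2}\alpha$. So $\Theta=\sqrt L$ is admissible, and (19) gives (i).

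(ii) Take $V=U_0$, so that $R=I$. The assumption on $\delta$ gives $\alpha\le n^{-1/2}$. Every column of every $Q_k$ therefore has $\ell_1$ norm at most $2$. Moreover, $\|Q_k-I\|_1\le n_k\|Q_k-I\|_F$ and

$$Q-I=\sum_kQ_1\otimes\cdots\otimes Q_{k-1}\otimes(Q_k-I)\otimes I\otimes\cdots\otimes I .$$

So $\Theta=2^d$ is admissible, and (19) gives (ii). $\square$

## 6 STABLE TC-U1 FOR ARBITRARY CORES

With more samples, the standard cone argument handles every core.

**Property 1.** *If $m\ge C\mu L^2r\log^3N$, then with probability at least $1-N^{-3}$ the following holds. For every $M$ such that $M\Phi^T$ has at most $r$ nonzero columns, every minimizer of (2) satisfies $\|\hat X-M\|_F\le28\delta/\sqrt p$.*

*Proof.* Put $x=\hat U(\hat X-M)\Phi^T$. The pair $(M,\hat U)$ is feasible, and its core has at most $Lr$ nonzero entries. Hence $\|x\|_1\le2\sqrt{Lr}\|x\|_2$. The first inequality of Lemma 2(iii) does not use (3), and it gives $\|x\|_2\le14\delta/\sqrt p+\frac12\|x\|_2$. $\square$

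If the first condition in (3) fails, then $|S|\le4\Lambda L^4$ with high probability, and Property 1 applies. Thus $m\ge\Lambda s+\Lambda^2L^6$ entries suffice for exact recovery of $M$, with no lower bound on $s$.

## 7 LIMITS OF THE RECOVERY GUARANTEE

The rates in Theorem 1 match standard lower bounds. If $\xi_a$ has a density, exact recovery needs at least $|S|$ entries, even when $S$ and $U_0$ are known. Also, $M$ and $(1+2\delta/\|\Psi_{\mathbb I}(M)\|_F)M$ admit the same data. Every method therefore errs by at least $\delta\|M\|_F/\|\Psi_{\mathbb I}(M)\|_F$ on one of them. By Markov's inequality, this is at least $\delta/(2\sqrt p)$ with probability at least $3/4$.

The next statement concerns the hypotheses.

**Property 2.** *Let $\delta=0$.*

*(i) If $s\ge40K$ and $m\le\frac1{20}\sqrt{sL/K}$, then with probability at least $0.8$, $(M,U_0)$ does not minimize (2).*

*(ii) Let $d=1$, let $\Phi$ be a Walsh matrix, and let $s\le F$ be a power of two. Suppose $m\le Ls/2$. There are two distinct tensors, each with an $s$-sparse core and $\mu_0\le2$, whose samples agree with probability at least $1/2$.*

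*(iii) Let $d=1$, let $\xi_a$ have a density, and let $U_0$ have no zero entry. Suppose that every column of $Z$ has at least two nonzero entries, and that some entry of $M$ is unobserved. Then almost surely $M$ does not minimize the convex envelope of $X\mapsto\min_U\|UX\Phi^T\|_1$ subject to the data.*

*Proof.* (i) The pair $(\Psi_{\mathbb I}(M),I)$ is feasible. Its objective is at most $\sqrt F\|\Psi_{\mathbb I}(M)\|_1$, whose mean is at most $m\sqrt{Ks/L}\le s/20$. So this objective is at most $s/2$ with probability at least $0.9$. By Chebyshev's inequality, $\|Z\|_1>s/2$ with probability at least $0.9$.

(ii) Let $v$ be the indicator of a subgroup of size $F/s$, so that $\Phi v$ has $s$ nonzero entries. Every $u\in\{\pm L^{-1/2}\}^L$ is the first row of a cosine matrix with some columns negated. Hence $uv^T$ has the required form. With probability at least $1-pF/s\ge1/2$, no nonzero entry of its first row is observed. Negating $u_1$ then leaves the data unchanged.

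(iii) The convex envelope is $\sum_j\|X\Phi^Te_j\|_2$. Indeed, this norm is a lower bound on the objective, both are homogeneous, and they agree when $X\Phi^T$ has one nonzero column. The norm is differentiable at $M$. Entry $(i,u)$ of its gradient is

$$\sum_j\Phi_{ju}\frac{\langle U_0e_i,Ze_j\rangle}{\|Ze_j\|_2}.$$

Given $S$, the summands are independent, and at least one has no atoms. The gradient is thus almost surely nonzero at the unobserved entry, and changing that entry lowers the norm. $\square$

By (i), Theorem 1 needs a lower bound on $s$ of order at least $L$, up to logarithms. By (ii), its sample size is impossible for arbitrary cores. Part (iii) applies with high probability when $\theta=C\log N/L$. In that regime the convex envelope fails with a single missing entry. For $F$ large enough to satisfy (3), TC-U1 succeeds there at sampling rate $p=C\Lambda\log N/L$, whenever this is at most $1$.

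## REFERENCES

Anonymous. Supplementary material of *High-order tensor recovery with a tensor $U_1$ norm*. Manuscript under double-blind review, n.d.

Yu Bai, Qijia Jiang, and Ju Sun. Subgradient descent learns orthogonal dictionaries. In *International Conference on Learning Representations*, 2019.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Emmanuel J. Candès and Yaniv Plan. Matrix completion with noise. *Proceedings of the IEEE*, 98(6):925–936, 2010.

Sivan Gleichman and Yonina C. Eldar. Blind compressed sensing. *IEEE Transactions on Information Theory*, 57(10):6958–6975, 2011.

Rémi Gribonval and Karin Schnass. Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization. *IEEE Transactions on Information Theory*, 56(7), 2010.

Ishay Haviv and Oded Regev. The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*. Springer, 2017.

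Hao Kong, Canyi Lu, and Zhouchen Lin. Tensor Q-rank: new data dependent definition of tensor rank. *Machine Learning*, 110, 2021.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Katalin Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6:556–571, 1996.

Bernard Maurey and Gilles Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 58:45–90, 1976.

Mark Rudelson and Roman Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61(8):1025–1045, 2008.

Guangjing Song, Michael K. Ng, and Xiongjun Zhang. Robust tensor completion using transformed tensor singular value decomposition. *Numerical Linear Algebra with Applications*, 27(3), 2020.

Yu Wang, Siqi Wu, and Bin Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. *Journal of Machine Learning Research*, 21, 2020.
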